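\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for discontinuous energy shaping control of the Chaplygin sleigh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of a theorem of Ferguson, Donaire and Middleton: from any initial state with nonzero heading angle, their discontinuous energy shaping controller steers the configuration of the Chaplygin sleigh to the origin. The original argument first shows that the singularity of the controller is not reached in finite time, and then adapts the proof of LaSalle's theorem. Here, both steps are replaced by one scalar differential inequality. For any continuous, positive semidefinite open-loop damping, this inequality also shows that the configuration decays with exact order $t^{-1/2}$. Under the same assumptions, a brief additional calculation shows that the momentum tends to zero.
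\end{abstract}

\end{frontmatter}

\section{Introduction}
A wheel or blade that cannot slip sideways limits the velocities of a mechanical system without limiting the configurations that it can reach. The Chaplygin sleigh is a standard example of a system with such a \emph{nonholonomic} constraint. By the necessary condition of \cite{Brockett1983}, no smooth time-invariant feedback makes a rest configuration of the sleigh asymptotically stable.

One response to this obstruction is to design the feedback in singular coordinates, as was done by \cite{Astolfi1996}. Within the port-Hamiltonian (pH) framework, non-smooth potentials were used by \cite{Fujimoto2012} and switching was used by \cite{Ferguson2016}. A different route was taken by \cite{Yi2018}, who regulate the kinematic nonholonomic integrator by smooth feedback from almost every initial state.

This work concerns the controller of \cite{Ferguson2018a}, which combines a potential that is quadratic in singular coordinates with a damping term that is singular at zero heading. Their main result states that, if the initial heading is nonzero, solutions that start small in these coordinates remain small, and the configuration of every solution tends to the origin. The proof has three stages. An argument by contradiction, based on an integral inequality, shows that the heading does not vanish in finite time. An annihilator calculation then excludes solutions of constant energy. Finally, the limit-set argument behind LaSalle's theorem is reworked for the singular vector field. The extension to systems with chained structure in \citep{Ferguson2018b} has the same three stages, and we know of no other proof. Neither analysis provides a rate, and both leave the convergence of the momentum open.

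Here, we exhibit a function that is comparable to the inverse square of the heading and show that it grows linearly in time. The upper bound on its growth keeps the solution off the singularity, while the lower bound forces convergence. No limit sets, invariance principle or Barbalat lemma are needed, and no lemma from the papers above is used.

The ingredients of this function have precedents. Absorbing a position-dependent damping force into the momentum is the classical transformation of \cite{Lienard1928}. Products of position and momentum variables are a standard supplement to an energy whose derivative is only semidefinite \citep{Malisoff2009}. The way in which we combine the two momentum equations is a quantitative form of the elimination used by \cite{Ferguson2018a} to exclude solutions of constant energy.

The model is recalled in Section \ref{probForm} and the controller in Section \ref{control}. Section \ref{stab} contains the proof and Section \ref{conclusion} concludes.

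\textbf{Notation:}
The Euclidean norm is denoted by $|\cdot|$. Along a given solution, $f=O(h)$ means that $|f(t)|\leq Ch(t)$ on the \emph{whole} interval of existence, where $C$ may depend on the system and the solution but not on $t$. The spaces $\mathcal{L}_1$ and $\mathcal{L}_2$ refer to the same interval.

\section{Problem formulation}\label{probForm}
\subsection{Chaplygin sleigh model}
Let $q=(x,y,\theta)\in\mathbb{R}^3$ collect the contact point and the heading of the sleigh, and let $p,u\in\mathbb{R}^2$ be the momentum and the input. With $v=M^{-1}p$, the pH model used in \citep{Ferguson2018a} reads
\begin{equation}\label{model}
	\begin{split}
		\dot x&=v_1\cos\theta,\quad \dot y=v_1\sin\theta,\quad \dot\theta=v_2,\\
		\dot p&=\left[J(p)-D(q,p)\right]v+u,
	\end{split}
\end{equation}
where
\begin{equation*}
	M=\begin{bmatrix} m&0\\0&J_0+ml^2\end{bmatrix},\quad
	J(p)=\frac{mlp_2}{J_0+ml^2}\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
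\end{equation*}
Here $m>0$ is the mass, $J_0>0$ is the rotational inertia and $l$ is the offset of the centre of mass from the contact point. The damping matrix $D=D^\top\geq0$ is any continuous function of $(q,p)\in\mathbb{R}^5$.

\subsection{Problem statement}
Given the control law \eqref{law} below and an initial state with $\theta(0)\neq0$, the task is to show that the solution of \eqref{model} exists for all $t\geq0$ with $\theta(t)\neq0$, and that $q(t)\to0$.

\section{Discontinuous control law}\label{control}
The coordinates and the control law in this section are those of \cite{Ferguson2018a}.

\subsection{Transformation $q\to z$}
Define
\begin{equation*}
	z=(\theta,\ x\cos\theta+y\sin\theta,\ x\sin\theta-y\cos\theta).
\end{equation*}
Then $|z|=|q|$ and, by \eqref{model},
\begin{equation}\label{zdot}
	\dot z_1=v_2,\qquad \dot z_2=v_1-z_3v_2,\qquad \dot z_3=z_2v_2.
\end{equation}

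\subsection{Transformation $z\to w$}
For $z_1\neq0$, define $w\in\mathbb{R}^3$ by
\begin{equation}\label{wdef}
	z=w_1\left(1,\ w_2+w_3,\ \tfrac12w_1w_3\right).
\end{equation}
The state space in these coordinates is
\begin{equation*}
	U=\{(w,p)\in\mathbb{R}^5\mid w_1\neq0\}.
\end{equation*}
Substituting \eqref{wdef} into the first, third and second equations of \eqref{zdot} gives, in turn,
\begin{equation}\label{wdot}
	\dot w_1=v_2,\quad w_1\dot w_3=2w_2v_2,\quad w_1\dot w_2=v_1-bv_2,
\end{equation}
where $b=3w_2+w_3+\frac12w_1^2w_3$. That is, $\dot w=Q_wv$ with
\begin{equation}\label{Qw}
	Q_w=\frac{1}{w_1}\begin{bmatrix}0&w_1\\1&-b\\0&2w_2\end{bmatrix}.
\end{equation}

\begin{rem}
In \citep{Ferguson2018a}, $Q_w$ is defined by the same change of variables, and the stability proof relies on that definition. Three entries of the expanded matrix in the arXiv text are misprinted. For example, the $(2,1)$ entry must equal $\partial w_2/\partial z_2=1/w_1$.
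\end{rem}

\subsection{Regulation control law}
Let $k>0$, let $L=\operatorname{diag}(l_1,l_2,l_3)$ with each $l_i>0$, and let $\hat D\in\mathbb{R}^{2\times2}$ be positive definite. The control law is
\begin{equation}\label{law}
	u=-Q_w^\top Lw-\hat Dv-D_iv,\quad D_i=\operatorname{diag}(0,k/w_1^2).
\end{equation}
It produces the closed-loop dynamics
\begin{equation}\label{CL}
	\begin{split}
		\dot w&=Q_wv,\\
		\dot p&=-Q_w^\top Lw-D_iv+(J-D-\hat D)v
	\end{split}
\end{equation}
on $U$, with the shaped energy
\begin{equation*}
	\mathcal{H}_d=\tfrac12p^\top M^{-1}p+\tfrac12w^\top Lw.
\end{equation*}

\section{Stability analysis}\label{stab}
We first record the energy balance, then compute the derivative of one auxiliary variable, and finally integrate the resulting inequality. The only result taken from elsewhere is the basic existence theorem: a continuous vector field on an open set has a maximal solution from each initial state, and a maximal solution that stays in a compact subset exists for all $t\geq0$ \citep[Ch.~II]{Hartman1964}.

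Fix any maximal solution of \eqref{CL} in $U$, defined on $[0,T)$ with $T\leq\infty$. As $J$ is skew-symmetric, $D\geq0$ and $\hat D>0$, there is a constant $d>0$ such that
\begin{equation}\label{energy}
	\dot{\mathcal{H}}_d=-v^\top(D+\hat D+D_i)v\leq-d|p|^2-k\frac{\dot w_1^2}{w_1^2}.
\end{equation}
Hence $w$ and $p$ are bounded and $p\in\mathcal{L}_2$. By \eqref{wdef},
\begin{equation}\label{qw}
	|w_1|\leq|q|=O(|w_1|).
\end{equation}
In particular $q$ is bounded, and so is the matrix $J-D-\hat D$.

The auxiliary variable is
\begin{equation*}
	\rho=\frac{k}{w_1}-ap_1-p_2,\qquad a=b-\frac{2l_3}{l_2}w_3.
\end{equation*}
In its derivative, the term $k/w_1$ cancels the singular damping force and the weight $a$ cancels the singular potential force.

\begin{lem}\label{rhoLem}
On $[0,T)$, the variable $\rho$ satisfies
\begin{equation}\label{rho}
	\rho=\frac{k}{w_1}+O(|p|),\quad
	\dot\rho=l_1w_1+O\!\left(|p|+\frac{|p|^2}{|w_1|}\right).
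\end{equation}
\end{lem}
\begin{pf}
The first estimate holds because $a$ is bounded. By \eqref{Qw}, the momentum equations in \eqref{CL} are
\begin{equation}\label{pdot}
	\begin{split}
		\dot p_1&=-\frac{l_2w_2}{w_1}+O(|p|),\\
		\dot p_2&=a\frac{l_2w_2}{w_1}-l_1w_1+\frac{d}{dt}\frac{k}{w_1}+O(|p|).
	\end{split}
\end{equation}
Therefore $\dot\rho=l_1w_1-\dot ap_1+O(|p|)$. As $a$ and $w_1Q_w$ are polynomial in the bounded variable $w$, we have $\dot a=O(|p|/|w_1|)$, which gives the second estimate. \qed
\end{pf}

The product of the leading terms in \eqref{rho} is the positive constant $kl_1$, which suggests that $\rho^2$ grows linearly. Verifying this proves the main result of \cite{Ferguson2018a}, stated next with the addition of the rate \eqref{rate}.

\begin{prop}\label{main}
Consider the dynamics \eqref{CL} with $D=D^\top\geq0$ continuous in $(q,p)\in\mathbb{R}^5$. Every maximal solution that starts in $U$ exists and remains in $U$ for all $t\geq0$. Moreover:
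\begin{enumerate}[(i)]
\item Given $\epsilon>0$, there is $\delta>0$ such that $|(w(0),p(0))|<\delta$ implies $|(w(t),p(t))|<\epsilon$ for all $t\geq0$.
\item $q(t)\to0$ as $t\to\infty$. More precisely, there are $c_1,c_2>0$, depending on the solution, such that for all $t\geq0$
\begin{equation}\label{rate}
	\frac{c_1}{\sqrt{1+t}}\leq|q(t)|\leq\frac{c_2}{\sqrt{1+t}}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{pf}
Let $S=1+\rho^2$. As $w$ and $p$ are bounded, the first estimate in \eqref{rho} gives
\begin{equation}\label{compare}
	S=O(w_1^{-2}),\qquad w_1^{-2}=O(S).
\end{equation}
Multiplying the two estimates in \eqref{rho}, and writing $r=|p|/|w_1|$, we obtain a constant $C$ such that
\begin{equation*}
	|\dot S-2kl_1|\leq C(r+r^2).
\end{equation*}
Now $Cr\leq kl_1+C^2r^2/(4kl_1)$, and $r^2=O(|p|^2S)$ by \eqref{compare}. Thus, for some constant $K>0$,
\begin{equation}\label{key}
	kl_1-K|p|^2S\leq\dot S\leq3kl_1+K|p|^2S.
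\end{equation}

Let $g(t)=K\int_0^t|p(s)|^2ds$. As $p\in\mathcal{L}_2$, we have $0\leq g\leq G$ for a constant $G$. By \eqref{key}, $\frac{d}{dt}(e^{g}S)\geq kl_1$ and $\frac{d}{dt}(e^{-g}S)\leq3kl_1$. Integrating, for all $t\in[0,T)$,
\begin{equation}\label{linear}
	e^{-G}\left(S(0)+kl_1t\right)\leq S(t)\leq e^{G}\left(S(0)+3kl_1t\right).
\end{equation}

If $T$ were finite, the upper bound and \eqref{compare} would keep $w_1$ away from zero, so the solution would stay in a compact subset of $U$. Hence $T=\infty$. By \eqref{qw} and \eqref{compare}, $|q|^2S$ lies between two positive constants, so \eqref{linear} is claim (ii). Claim (i) holds because $\mathcal{H}_d$ is a positive definite quadratic form that does not increase along solutions. \qed
\end{pf}

\begin{rem}
The set $\theta=0$ is singular for the controller but not for the sleigh, which is why $D$ is taken to be continuous across it. If $D$ is continuous only where $\theta\neq0$, all of Proposition \ref{main} other than the rate \eqref{rate} still follows from the variable $\rho$; see the appendix.
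\end{rem}

The proof of the theorem is now complete. We close with the question about the momentum that was left open in \citep{Ferguson2018a}.

\begin{cor}
Under the assumptions of Proposition \ref{main}, every solution that starts in $U$ satisfies $p(t)\to0$.
\end{cor}
\begin{pf}
By \eqref{wdot} and \eqref{pdot},
\begin{equation*}
	\begin{split}
		\frac{d}{dt}(w_1w_2p_1)&=-l_2w_2^2+O(|w_2||p|+|p|^2)\\
		&\leq-\tfrac12l_2w_2^2+O(|p|^2).
	\end{split}
\end{equation*}
As $w_1w_2p_1$ is bounded and $p\in\mathcal{L}_2$, it follows that $w_2\in\mathcal{L}_2$. By \eqref{energy}, $\dot w_1/w_1\in\mathcal{L}_2$ also. Hence $\dot w_3=2w_2\dot w_1/w_1\in\mathcal{L}_1$, and $w_3$ converges. As $\mathcal{H}_d$ and $w_1$ converge too, the function
\begin{equation*}
	p^\top M^{-1}p+l_2w_2^2=2\mathcal{H}_d-l_1w_1^2-l_3w_3^2
\end{equation*}
has a limit. It belongs to $\mathcal{L}_1$, so the limit is zero. \qed
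\end{pf}

\section{Conclusion}\label{conclusion}
The convergence theorem of \cite{Ferguson2018a} has been derived from the energy balance and the single inequality \eqref{key}. For continuous open-loop damping and nonzero initial heading, the configuration decays with exact order $t^{-1/2}$, so no choice of the gains $k$, $L$ and $\hat D$ makes the convergence exponential. Under the same assumptions the momentum tends to zero. The asymptotic behaviour of the control signal, and the wider class of systems in \citep{Ferguson2018b}, have not been treated here.

\begin{thebibliography}{10}

\bibitem[Astolfi(1996)]{Astolfi1996}
Astolfi, A. (1996). Discontinuous control of nonholonomic systems. \emph{Systems \& Control Letters}, 27, 37--45.

\bibitem[Brockett(1983)]{Brockett1983}
Brockett, R.W. (1983). Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, 181--191. Birkh\"auser.

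\bibitem[Ferguson et~al.(2016)]{Ferguson2016}
Ferguson, J., Donaire, A., and Middleton, R.H. (2016). Switched passivity-based control of the Chaplygin sleigh. \emph{IFAC-PapersOnLine}, 49, 1012--1017.

\bibitem[Ferguson et~al.(2018a)]{Ferguson2018a}
Ferguson, J., Donaire, A., and Middleton, R.H. (2018a). Discontinuous energy shaping control of the Chaplygin sleigh. arXiv:1801.06278.

\bibitem[Ferguson et~al.(2018b)]{Ferguson2018b}
Ferguson, J., Donaire, A., Renton, C., and Middleton, R.H. (2018b). A port-Hamiltonian approach to the control of nonholonomic systems. arXiv:1801.06954.

\bibitem[Fujimoto et~al.(2012)]{Fujimoto2012}
Fujimoto, K., Sakai, S., and Sugie, T. (2012). Passivity based control of a class of Hamiltonian systems with nonholonomic constraints. \emph{Automatica}, 48, 3054--3063.

\bibitem[Hartman(1964)]{Hartman1964}
Hartman, P. (1964). \emph{Ordinary Differential Equations}. Wiley.

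\bibitem[Li\'enard(1928)]{Lienard1928}
Li\'enard, A. (1928). \'Etude des oscillations entretenues. \emph{Revue G\'en\'erale de l'\'Electricit\'e}, 23, 901--912 and 946--954.

\bibitem[Malisoff and Mazenc(2009)]{Malisoff2009}
Malisoff, M. and Mazenc, F. (2009). \emph{Constructions of Strict Lyapunov Functions}. Springer.

\bibitem[Yi et~al.(2018)]{Yi2018}
Yi, B., Ortega, R., and Zhang, W. (2018). Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping. arXiv:1812.11538.

\end{thebibliography}

\appendix
\section{Singular open-loop damping}
This appendix is not needed for the model of Section \ref{probForm}. Suppose that $D=D^\top\geq0$ is continuous only where $\theta\neq0$. Then \eqref{energy}, \eqref{qw} and claim (i) are unchanged. As $\dot w_1/w_1\in\mathcal{L}_2$, the function $\log|w_1|$ is bounded on bounded time intervals, so $T=\infty$.

Let $\sigma$ be the constant sign of $w_1$, fix $\eta>0$ and set $\psi=\max\{|w_1|-\eta,0\}$. At the times when $\psi>0$, the state lies in a fixed compact subset of $U$, on which $D$ is bounded. At these times the proof of Lemma \ref{rhoLem} applies and gives $\rho=O(1)$ and $\sigma\dot\rho=l_1|w_1|+O(|p|)$. Hence there are constants $C,C'$ such that, for all $t\geq0$,
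\begin{equation*}
	\frac{d}{dt}(\sigma\psi^2\rho)\geq l_1\eta\psi^2-C\psi|p|\geq\tfrac12l_1\eta\psi^2-C'|p|^2.
\end{equation*}
As $\psi^2\rho$ is bounded and $p\in\mathcal{L}_2$, we get $\psi\in\mathcal{L}_2$. Thus $\psi^2$ and its derivative $2\sigma\psi v_2$ both belong to $\mathcal{L}_1$, so $\psi\to0$. As $\eta$ was arbitrary, $w_1\to0$, and $q\to0$ by \eqref{qw}.

\end{document}
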